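# When Do Constrained and Penalized Least Squares Have the Same Risk? A Sharp Threshold for Every Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex regularizer can be imposed as a constraint or as a penalty. The two forms have the same solution path, but the map between their tuning parameters is random, so their risks are usually analyzed separately. We determine the noise distributions for which they are statistically equivalent. For any noise vector, design and convex regularizer, each deterministic tuning of one form is matched by a deterministic tuning of the other within mean squared distance $C(\kappa\sqrt W+\kappa^2)$. Here $W$ is the total variance of the fit, and $\kappa^2$ is the largest variance of a convex 1-Lipschitz function of the noise. For i.i.d. errors we compute $\kappa$ up to universal constants and show that the threshold $\kappa^2$ is exact, for every finite-variance law and every sample size. It follows that the optimally tuned risks are comparable in all convex problems if and only if the errors have bounded mean excess. Sub-Gaussian tails are neither necessary nor sufficient. The distance between the fits stays bounded if and only if the errors satisfy a Poincaré inequality.

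**Keywords:** convex concentration, duality gap, heavy tails, mean excess, Poincaré inequality, trend filtering.

## 1. Introduction

Suppose that we observe
$$Y=\theta^*+\xi,$$
where $\theta^*\in\mathbb R^n$ is unknown and $\xi$ is a non-constant random vector with $\mathbb E\|\xi\|^2<\infty$. A *problem* consists of a matrix $X\in\mathbb R^{n\times p}$, a proper convex function $g_0:\mathbb R^p\to(-\infty,\infty]$, and convex regularizers $g_1,\dots,g_m:\mathbb R^p\to\mathbb R$. The function $g_0$ holds whatever is not tuned. It is often zero or the indicator of a shape constraint. Write $g=(g_1,\dots,g_m)$ and
$$L(\beta,y):=\tfrac12\|y-X\beta\|^2+g_0(\beta).$$
The constrained and the penalized estimators of $\theta^*$ are
$$\hat\theta_V:=X\hat\beta_V,\qquad \hat\beta_V\in\arg\min\{L(\beta,Y):g(\beta)\le V\},\tag{1}$$
$$\hat\theta_\lambda:=X\hat\beta_\lambda,\qquad \hat\beta_\lambda\in\arg\min\{L(\beta,Y)+\langle\lambda,g(\beta)\rangle\}.\tag{2}$$
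The Lasso is one example. Trend filtering of order $r$ is another: there $X=I_n$ and $g_1(\theta)=n^{r-1}\|D^{(r)}\theta\|_1$, with $D^{(r)}$ the $r$th difference operator.

We use the risk $R(\hat\theta,\theta^*):=n^{-1}\mathbb E\|\hat\theta-\theta^*\|^2$ and set
$$R_{\rm con}:=\inf_VR(\hat\theta_V,\theta^*),\qquad R_{\rm pen}:=\inf_\lambda R(\hat\theta_\lambda,\theta^*).$$
The infima are over non-random tuning parameters, which may depend on $\theta^*$.

Lagrange duality converts (1) into (2), but the conversion depends on $Y$ (see [3, 10] for discussions). A risk bound for one form therefore does not give one for the other. The work of Guntuboyina, Lieu, Chatterjee and Sen [9] shows the cost of this. For splines with $k$ suitably spaced knots, they prove the rate $\frac{k+1}{n}\log\frac{en}{k+1}$ for constrained trend filtering. For $r\ge2$, their bound for the penalized form carries an extra term $(k+1)^{2r}/n$, which they believe to be unnecessary. They also observe that the constrained form is strictly better in the low noise limit. This raises a general question: *for which noise distributions are $R_{\rm con}$ and $R_{\rm pen}$ comparable in every problem?*

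The answer is governed by one number,
$$\kappa^2:=\sup\{\operatorname{Var}f(\xi):f\text{ convex and 1-Lipschitz}\}.\tag{3}$$
For $m=1$, Theorem 2.1 implies that every problem satisfies
$$\left|\sqrt{nR_{\rm pen}}-\sqrt{nR_{\rm con}}\right|\le C\left(\kappa^{1/2}\{n\min(R_{\rm pen},R_{\rm con})\}^{1/4}+\kappa\right).$$
The ratio of the two risks thus tends to one once they are large compared with $\kappa^2/n$.

For i.i.d. errors, Proposition 2.3 gives an explicit formula for $\kappa$. Theorem 2.4 shows that below the level $\kappa^2/n$ either form can be much worse than the other. Together these give a necessary and sufficient condition for equivalence (Corollary 2.5). Bernoulli, Poisson and Laplace errors satisfy it. Student errors and some sub-Gaussian errors do not.

Section 2 states the results and Section 3 explains the ideas behind them. Section 4 discusses their scope. All proofs are in the appendices.

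## 2. Main Results

Throughout, $C$ and $c$ are positive universal constants. We call $V$ *strictly feasible* if some $\beta$ has $g_0(\beta)<\infty$ and $g_j(\beta)<V_j$ for all $j$. The infimum defining $R_{\rm con}$ is over such $V$.

We assume that the minima in (1) and (2) are attained for all data vectors, all strictly feasible $V$ and all $\lambda\in[0,\infty)^m$. This holds when $X$ has full column rank and $g_0$ is closed, and for the generalized Lasso with any $X$. The fits $\hat\theta_V$ and $\hat\theta_\lambda$ are then unique. We write
$$W(\hat\theta):=\mathbb E\|\hat\theta-\mathbb E\hat\theta\|^2\le nR(\hat\theta,\theta^*).$$

### 2.1. Results for Arbitrary Noise

**Theorem 2.1.** *Consider any noise vector, any problem and any $\theta^*$. For every $\lambda\in[0,\infty)^m$ there is a non-random strictly feasible $V$ such that*
$$\mathbb E\|\hat\theta_\lambda-\hat\theta_V\|^2\le C\left(m\kappa\sqrt W+m^2\kappa^2\right)\tag{4}$$
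*with $W=W(\hat\theta_\lambda)$. Conversely, for every strictly feasible $V$ there is a non-random $\lambda$ such that (4) holds with $W=W(\hat\theta_V)$.*

The coordinates of $\xi$ may be dependent, discrete or heavy-tailed. The triangle inequality in $L^2$ gives the following consequence.

**Corollary 2.2.** *In every problem,*
$$\left|\sqrt{nR_{\rm pen}}-\sqrt{nR_{\rm con}}\right|\le C\left((m\kappa)^{1/2}\{n\min(R_{\rm pen},R_{\rm con})\}^{1/4}+m\kappa\right).$$

**Remark 2.1 (Comparison to existing results).** The closest earlier work concerns Gaussian noise with variance tending to zero. Write $\mathbf D(A):=\mathbb E\operatorname{dist}^2(\xi,A)$ with $\xi$ standard Gaussian. Oymak and Hassibi [14] show that the two risks are then described by $\mathbf D(\operatorname{cone}\partial g(\theta^*))$ and $\mathbf D(\lambda\partial g(\theta^*))$. These quantities have been compared in three ways.

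- Amelunxen, Lotz, McCoy and Tropp [2, Theorem 4.3] have an error term that can be arbitrarily large for total variation [5].
- Foygel and Mackey [6] assume weak decomposability of the subdifferential.
- The bounds in [5, 9] drop that assumption at the price of a term depending on the shape of $\partial g(\theta^*)$. This is the source of $(k+1)^{2r}$ in [9].

Theorem 2.1 holds at every noise level and for every noise law, and its constant does not depend on $g$.

### 2.2. The Threshold for Independent Errors

For a real random variable $\varepsilon$, define
$$h_n^2(\varepsilon):=\max_{\pm}\ \sup_{x:\ \mathbb P(\pm\varepsilon>x)\le1/2}\ \frac{\mathbb E(\pm\varepsilon-x)_+^2}{\max\{\mathbb P(\pm\varepsilon>x),1/n\}}.\tag{5}$$
Roughly, $h_n$ is the largest typical overshoot above a level that a sample of size $n$ is likely to reach.

**Proposition 2.3.** *If $\xi_1,\dots,\xi_n$ are independent, then $\kappa\le10\max_ih_n(\xi_i)$. If they are i.i.d. copies of $\varepsilon$, then $h_n(\varepsilon)/8\le\kappa\le10h_n(\varepsilon)$.*

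In the rest of this subsection, the errors are i.i.d. copies of $\varepsilon$, which has mean zero and variance $\sigma^2\in(0,\infty)$. We write $h_n=h_n(\varepsilon)$.

**Theorem 2.4.** *There is a universal $c>0$ with the following property. For every law of $\varepsilon$, every $n\ge2$ and every $U$ with $\sigma\le U\le ch_n$, there are two problems with $X=I_n$ and $m=1$, and a signal for each, such that*

1. *in the first, $nR_{\rm con}\le2U^2$ and $nR_{\rm pen}\ge cUh_n$;*
2. *in the second, $nR_{\rm pen}\le2U^2$ and $nR_{\rm con}\ge cUh_n$.*

So $h_n^2/n$ is the exact threshold. Far above it, the ratio of the risks is close to one in every problem. When the larger risk is guaranteed only to exceed a multiple of $\delta h_n^2/n$, with $\sigma/h_n\le\delta\le c$, the ratio can exceed a multiple of $1/\delta$ in either direction.

We say that $\varepsilon$ has *bounded mean excess* if, for some $h<\infty$ and both signs,
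$$\mathbb E(\pm\varepsilon-x)_+\le h\,\mathbb P(\pm\varepsilon>x)\qquad\text{whenever }\mathbb P(\pm\varepsilon>x)\le\tfrac12.\tag{6}$$

**Corollary 2.5.** *The following are equivalent. The statements range over all $n$, all problems with $m=1$ and all signals, and $A$ denotes a constant depending only on the law of $\varepsilon$.*

- (a) *$\varepsilon$ has bounded mean excess.*
- (b) *$R_{\rm pen}\le A(R_{\rm con}+1/n)$.*
- (c) *$R_{\rm con}\le A(R_{\rm pen}+1/n)$.*
- (d) *$R_{\rm pen}/R_{\rm con}\to1$ along every sequence with $n\max(R_{\rm pen},R_{\rm con})\to\infty$.*

**Remark 2.2 (Examples).** Fix $q\ge2$. Every $x$ in (5) is at least $-2\|\varepsilon\|_{L^q}$, so Hölder's inequality gives
$$h_n\le3\|\varepsilon\|_{L^q}\,n^{1/q}.\tag{7}$$
In particular, $h_n=O(\sqrt{\log n})$ for sub-Gaussian errors. Evaluating (5) gives the following orders.

| Error law | Order of $h_n$ | Equivalence in all problems |
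|---|---|---|
| Bounded, log-concave, or centered Poisson | $1$ | Yes |
| Student with $q>2$ degrees of freedom | $n^{1/q}$ | No |
| $\mathbb P(\varepsilon=\pm2^j)\propto e^{-4^j}$, $j\ge0$ | $\sqrt{\log n}$ | No |

For the lower bound in the last row, take $x=2^{j-1}$ with $4^j$ a small multiple of $\log n$. That law is sub-Gaussian, yet equivalence fails for it. The Laplace law has heavier tails, and equivalence holds.

### 2.3. When Is the Distance Bounded?

The right side of (4) grows with $W$. A second condition on the noise decides whether this growth is real. Let $\bar\kappa^2$ be the supremum in (3) over *all* 1-Lipschitz functions.

For i.i.d. errors, let $d_n$ be the supremum of $\inf_V\mathbb E\|\hat\theta_\lambda-\hat\theta_V\|^2$ over all problems with $m=1$, all $\theta^*$ and all $\lambda$. Recall that $\varepsilon$ satisfies a *Poincaré inequality* if, for some $A<\infty$, we have $\operatorname{Var}\varphi(\varepsilon)\le A\,\mathbb E\varphi'(\varepsilon)^2$ for all bounded smooth $\varphi$ with bounded derivatives.

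**Theorem 2.6.**

- (a) *For any noise vector, Theorem 2.1 holds with the right side of (4) replaced by $3m\bar\kappa^2$.*
- (b) *For i.i.d. errors, $\sup_nd_n<\infty$ if and only if $\varepsilon$ satisfies a Poincaré inequality.*
- (c) *If the support of $\varepsilon$ is disconnected, then $\liminf_n d_n/\sqrt n>0$.*

The fits are 1-Lipschitz in $Y$, so $W\le n\sigma^2$. Hence $d_n\asymp\sqrt n$ for Bernoulli and Poisson errors, and the term $\sqrt W$ in (4) cannot be improved.

### 2.4. Many Tuning Parameters

Theorem 2.1 is useful when the total risk is large compared with $m^2\kappa^2$. For independent errors there is a bound with a better dependence on $m$. Put
$$\tau_m^2:=\inf_{b>0}\Big\{mb^2+\sum_{i=1}^n\mathbb E(|\xi_i|-b)_+^2\Big\}.$$

**Theorem 2.7.** *If the errors are independent, Theorem 2.1 holds with the right side of (4) replaced by $C(\tau_m\sqrt W+\tau_m^2)$.*

**Remark 2.3 (Sharpness).** Split the coordinates into $m$ equal blocks and give each block its own regularizer. Both estimators then separate over the blocks.

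For Bernoulli errors, Theorem 2.7 gives $C(\sqrt{mW}+m)$. Applying Theorem 2.6(c) on each block gives a matching lower bound of order $\sqrt{mn}$ when $n/m$ is large.

For Student errors, $\tau_m^2\asymp m(n/m)^{2/q}\asymp m\,h_{n/m}^2$. Applying Theorem 2.4 on each block shows that this threshold is exact in both $m$ and $n$.

### 2.5. Consequence for Trend Filtering

Suppose that $\|D^{(r)}\theta^*\|_0=k\ge1$ and $n\ge2r$. The minimum length condition of [9], with constant $c_0$, concerns the two end pieces of $\theta^*$ and the pieces between knots of opposite sign. It requires each of them to have length at least $c_0n/(k+1)$.

**Corollary 2.8.** *Let the errors be independent and centered, with $\mathbb E\exp(\xi_i^2/\sigma^2)\le2$. Under the minimum length condition, there is a non-random $\lambda$ for which penalized trend filtering of order $r$ satisfies*
$$R(\hat\theta_\lambda,\theta^*)\le C_r(c_0)\,\sigma^2\,\frac{k+1}{n}\log\frac{en}{k+1}.$$

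**Remark 2.4 (Comparison to existing results).** This removes the term $(k+1)^{2r}/n$ from [9, Corollary 2.11], although not necessarily at the value of $\lambda$ used there. Ortelli and van de Geer [13] removed that term for $r\le4$ and Gaussian errors. Their $\lambda$ is explicit, but their bound has an extra factor $\log n$.

## 3. Proof Ideas

Take $m=1$ and $X=I_n$, fix $\lambda$, and let $V$ be a median of $g(\hat\theta_\lambda)$. The squared distance between the two fits is at most twice the duality gap. This gap equals $|P(Y)-Q(Y)|$, where
$$P(y):=\min_{g\le V}\{L+\lambda(g-V)\},\qquad Q(y):=\min\{L+\lambda(g-V)_+\}.$$
The choice of $V$ makes zero a median of $P(Y)-Q(Y)$. The mean gap is therefore controlled by fluctuations alone.

Both $\frac12\|y\|^2-P$ and $\frac12\|y\|^2-Q$ are convex, and their gradients are the fitted values. This is why only convex concentration is needed, and why $W$ appears in (4). Several tuning parameters can be fixed one at a time. For Theorem 2.7 we fix them all at once, replacing the median by the center of a Yao–Yao partition [19].

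The lower bounds rest on the fact that, for i.i.d. errors, the supremum in (3) is attained up to a constant by a sample maximum or minimum. We build problems in which this extreme value drives either the Lagrange multiplier or the value of the regularizer. One form of the estimator absorbs the fluctuation, while the other passes it on to a coordinate of the fit.

Three ingredients are borrowed.

- The link between (6) and variance bounds for convex functions is due to Bobkov and Götze [4]. We reprove the direction we need.
- The tangent plane extension in Lemma C.1 is a standard device in convex concentration; see, for example, [1].
- The central limit argument for Theorem 2.6(b) follows the pattern by which dimension-free concentration is shown to imply functional inequalities [7, 8].

## 4. Discussion

### 4.1. Other likelihoods

Inequality (4) involves $\theta^*$ only through the law of $Y$, so it applies beyond least squares. Suppose that $\psi''\ge1$ on an interval $J$, after rescaling if necessary. The criterion $\sum_i\{\psi(\theta_i)-Y_i\theta_i\}$ over $\theta=X\beta\in J^n$ then fits our framework, with $g_0=\sum_i\{\psi(\theta_i)-\theta_i^2/2\}$. This covers logistic and Poisson regression with bounded linear predictors.

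### 4.2. Limitations

The matching tuning parameter depends on $\theta^*$ and on the noise law, as do the oracle choices in [9]. Our results compare the two forms signal by signal and do not give a tuning rule. They concern $X\hat\beta$ and not $\hat\beta$.

The lower bounds use constructed problems with $g_0\ne0$. A particular regularizer may remain equivalent below the threshold.

Finally, we do not know the exact dependence on $m$ for every error law.

## Appendix A. Preliminaries

Call $f:\mathbb R^n\to\mathbb R$ *regular* if both $f$ and $\frac12\|\cdot\|^2-f$ are convex. A regular function is differentiable, has a 1-Lipschitz gradient, and satisfies [12, Theorem 2.1.5]
$$\tfrac12\|\nabla f(z)-\nabla f(y)\|^2\le f(z)-f(y)-\langle\nabla f(y),z-y\rangle\le\tfrac12\|z-y\|^2.\tag{8}$$
In particular, $f(Y)$ is integrable.

Suppose that $F(t,y)$ is jointly convex and regular in $y$. Then any finite infimum of $F$ over a convex set of values of $t$ is regular. Indeed, partial minimization preserves convexity, and a supremum of convex functions is convex.

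**Lemma A.1.** *If $f\le\tilde f$ are regular and $\Delta=\tilde f-f$, then $\|\nabla\Delta\|^2\le2\Delta$, and $\sqrt{2\Delta}$ is 1-Lipschitz.*

*Proof.* By (8),
$$0\le\Delta(z)\le\Delta(y)+\langle\nabla\Delta(y),z-y\rangle+\tfrac12\|z-y\|^2.$$
Taking $z=y-\nabla\Delta(y)$ gives the first claim. The same display then gives $2\Delta(z)\le(\sqrt{2\Delta(y)}+\|z-y\|)^2$. ∎

The next two results are used only for Theorem 2.7.

**Theorem A.2** (Talagrand [16, Theorem 4.1.1]). *Let $Y$ have independent coordinates, each confined to an interval of length $b$. For every Borel set $A$ and every $u\ge0$,*
$$\mathbb P(Y\in A)\,\mathbb P\big(\operatorname{dist}(Y,\operatorname{conv}A)\ge2b\sqrt u\big)\le e^{-u}.$$

**Theorem A.3** (Yao and Yao [19]; Lehec [11]). *For every absolutely continuous probability measure on $\mathbb R^m$, there are a point $t_0$ and $2^m$ convex sets, each of measure $2^{-m}$, such that every closed half-space containing $t_0$ contains one of the sets.*

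By separation, $t_0$ lies in the convex hull of any $2^m$ points chosen one from each set.

## Appendix B. Proofs of the Main Results

We write $\|Z\|_{L^2}:=(\mathbb E\|Z\|^2)^{1/2}$. The upper bounds all follow from the next proposition, which is proved in Appendix C.

**Proposition B.1.** *Let $T\subseteq\mathbb R^m$ be nonempty, open and convex. Let $F:T\times\mathbb R^n\to\mathbb R$ be jointly convex and regular in $y$, with $f(y):=\inf_tF(t,y)$ finite. Let $W$ be either $W(\nabla f(Y))$ or $W(Y-\nabla f(Y))$, and put*
$$\Gamma^*:=\inf_{t\in T}\mathbb E[F(t,Y)-f(Y)].$$
*Then:*

1. *$2\Gamma^*\le56m\kappa\sqrt W+784m^2\kappa^2$.*
2. *$\Gamma^*\le m\bar\kappa^2$.*
3. *If $Y$ is as in Theorem A.2 with $b>0$, then $\Gamma^*\le C(b\sqrt{mW}+mb^2)$.*

### B.1. Proofs of Theorems 2.1, 2.6(a) and 2.7

Let $\Psi(V,y)$ and $\Phi(\lambda,y)$ be the optimal values of (1) and (2) at the data vector $y$. By partial minimization, $\Psi$ is jointly convex and $\Phi$ is convex in $y$.

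The function $\frac12\|y\|^2-\Phi(\lambda,y)$ is a supremum of affine functions of $(\lambda,y)$, whose slopes in $y$ are $X\beta$. For fixed $V$, the function $\frac12\|y\|^2-\Psi(V,y)$ is likewise a supremum of affine functions of $y$. So both optimal values are regular in $y$, and
$$\nabla_y\Psi(V,Y)=Y-\hat\theta_V,\qquad\nabla_y\Phi(\lambda,Y)=Y-\hat\theta_\lambda.$$

*Given $\lambda$,* let $T$ be the set of strictly feasible $V$, and put $F(V,y)=\Psi(V,y)+\langle\lambda,V\rangle$. Then $f=\Phi(\lambda,\cdot)$ and $Y-\nabla f(Y)=\hat\theta_\lambda$.

*Given a strictly feasible $V$,* let $T=(0,\infty)^m$, and put $F(\lambda,y)=\frac12\|y\|^2-\Phi(\lambda,y)+\langle\lambda,V\rangle$. By convexity, the infimum over $T$ equals the infimum over the closed orthant. Strong duality [15, Theorem 28.2] then gives $f=\frac12\|\cdot\|^2-\Psi(V,\cdot)$, so $\nabla f(Y)=\hat\theta_V$.

In both cases, Lemma A.1 gives
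$$\|\hat\theta_\lambda-\hat\theta_V\|^2\le2[F(t,Y)-f(Y)],$$
where $t$ is the free tuning parameter. Choose $t$ nearly attaining $\Gamma^*$. Since $\bar\kappa\ge\kappa>0$, parts 1 and 2 of Proposition B.1 prove Theorems 2.1 and 2.6(a).

For Theorem 2.7, choose $b$ attaining the infimum in $\tau_m^2$ within a factor of two. Let $\zeta_i$ be $\xi_i$ clipped to $[-b,b]$. Then $mb^2\le2\tau_m^2$ and $\mathbb E\|\xi-\zeta\|^2\le2\tau_m^2$. Apply part 3 to $\theta^*+\zeta$. The fits are 1-Lipschitz, so replacing $\zeta$ by $\xi$ changes $\sqrt W$ and $\|\hat\theta_\lambda-\hat\theta_V\|_{L^2}$ by at most $C\tau_m$. ∎

### B.2. Proof of Proposition 2.3

We start with the upper bound. Put $h=\max_ih_n(\xi_i)$. Both $h$ and $\kappa$ are translation invariant, so we may assume that zero is a median of each $\xi_i$.

**Step I: Clipping.** Let $u_i^\pm:=\inf\{x\ge0:\mathbb P(\pm\xi_i>x)\le1/n\}$, and let $\zeta_i$ be $\xi_i$ clipped to $[-u_i^-,u_i^+]$. By (5), $\mathbb E(\pm\xi_i-u_i^\pm)_+^2\le h^2/n$. Hence $\mathbb E\|\xi-\zeta\|^2\le2h^2$. Moreover,
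$$\mathbb E(\pm\zeta_i-x)_+\le h\,\mathbb P(\pm\zeta_i>x)\qquad(x\ge0).\tag{9}$$
For $x<u_i^\pm$, this follows from (5) and the Cauchy–Schwarz inequality. For $x\ge u_i^\pm$, both sides vanish.

**Step II: One coordinate.** Write $Z=\zeta_i$. Integrating (9) over the level sets of a nondecreasing function $w\ge0$ gives
$$\mathbb E\int_0^{Z_+}w(x)\,dx\le h\,\mathbb E[w(Z);Z>0].\tag{10}$$
Let $\varphi$ be smooth and convex, and put $a=\varphi'(0)$. On one of the two closed half-lines we have $|\varphi'|\ge|a|$. Therefore $a^2\le2\mathbb E\varphi'(Z)^2$.

Define $\psi(x)=\varphi(x)-\varphi(0)-ax+|ax|$. Then $\psi\ge|\varphi-\varphi(0)|$ and $|\psi'|\le|\varphi'|+2|a|$. On $(0,\infty)$, the function $w=2\psi\psi'$ is nonnegative and nondecreasing. So (10) and the Cauchy–Schwarz inequality give
$$\mathbb E[\psi(Z)^2;Z>0]\le4h^2\,\mathbb E[\psi'(Z)^2;Z>0].$$
The negative half-line is handled in the same way. Thus
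$$\operatorname{Var}\varphi(Z)\le4h^2(1+2\sqrt2)^2\,\mathbb E\varphi'(Z)^2\le64h^2\,\mathbb E\varphi'(Z)^2.$$

**Step III: Tensorization.** The Efron–Stein inequality gives $\operatorname{Var}f(\zeta)\le64h^2$ for smooth convex 1-Lipschitz $f$. Mollification removes the smoothness assumption. By Step I, $\kappa\le8h+\sqrt2h\le10h$.

The lower bound uses the following lemma.

**Lemma B.2.** *Let $N\ge1$, and let $\varepsilon_1,\varepsilon_2,\dots$ be i.i.d. copies of $\varepsilon$. After possibly replacing $\varepsilon$ by $-\varepsilon$, there are $k\le N$ and $x$ with $\mathbb P(\varepsilon\le x)\ge1/2$ such that $M:=\max_{i\le k}\varepsilon_i$ satisfies*
$$\mathbb P(M\le x)\ge\tfrac14,\qquad\|(M-x)_+\|_{L^2}\ge h_N/4.$$

*Proof.* Choose a sign and a level $x$ at which the ratio in (5) is at least $h_N^2/2$. Put $s=\mathbb P(\varepsilon>x)\in(0,1/2]$, $q=\max(s,1/N)$ and $k=\lfloor1/q\rfloor\ge1/(2q)$. Then $(1-s)^k\ge(1-s)^{1/s}\ge1/4$. Restricting to samples with exactly one value above $x$ gives
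$$\mathbb E(M-x)_+^2\ge k(1-s)^{k-1}\,\mathbb E(\varepsilon-x)_+^2\ge h_N^2/16.\qquad∎$$

Take $N=n$, and let $M'$ be an independent copy of $M$. The maximum is convex and 1-Lipschitz, so
$$\kappa^2\ge\operatorname{Var}M=\mathbb E(M-M')_+^2\ge\mathbb P(M'\le x)\,\mathbb E(M-x)_+^2\ge h_n^2/64.\qquad∎$$

### B.3. Proof of Theorem 2.4

We take $c=10^{-5}$.

**Step I: Parameters.** Apply Lemma B.2 with $N=n-1$, reflecting all coordinates if necessary. Note that $h_{n-1}\ge h_n/\sqrt2$, and that $x\ge-\sqrt2\sigma$ by Chebyshev's inequality. After replacing $x$ by $\max(x,0)$, we have
$$x\ge0,\qquad\mathbb P(M\le x)\ge\tfrac14,\qquad H:=\|(M-x)_+\|_{L^2}\ge\frac{h_n}{4\sqrt2}-\sqrt2\sigma\ge\frac{h_n}8.$$
Put $\rho=\sqrt{U/H}\le1/100$ and $b=\sqrt{UH}$. Then
$$b=\rho H,\qquad\sigma\le U=\rho b,\qquad b^2\ge Uh_n/8.$$
We index the observations by $0,\dots,n-1$. Both problems use the coordinates $(t,u)\in\mathbb R\times\mathbb R^k$, whose errors are $\xi_0$ and $\xi_1,\dots,\xi_k$. The remaining coordinates have signal zero, and $g_0$ forces their fits to be zero.

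**Step II: The first problem.** Let $g_0$ be the indicator of the cone $\{u\ge0,\ \sum_iu_i\le\rho t\}$. Let $g_1=t$ and $\theta^*=(b,0)$. The optimality conditions for (2) give a multiplier $\mu\ge0$ with
$$\hat u_i=(\xi_i-\mu)_+,\qquad\hat t=b+\xi_0-\lambda+\rho\mu,\qquad\mu\Big(\rho\hat t-\sum_i\hat u_i\Big)=0.\tag{11}$$

Consider first the constrained estimator with $V=b$. Either $\hat t=b$, or $\hat t<b$ and (11) holds with $\lambda=0$. In both cases, $|\hat t-b|\le|\xi_0|$ and $\|\hat u\|\le\rho b$. Hence $nR_{\rm con}\le2U^2$.

Now fix any $\lambda\ge0$, and put $D=\hat t-b$ for the penalized estimator. Since $M-\mu\le\sum_i\hat u_i\le\rho\hat t$, condition (11) gives
$$(1+\rho^2)D\ge\xi_0-\lambda+\rho M-\rho^2b.$$

If $\lambda\le\rho x+b/2$, it follows that $2|D|\ge\rho(M-x)_+-b/2-\rho^2b-|\xi_0|$. Therefore
$$2\|D\|_{L^2}\ge b(\tfrac12-\rho^2-\rho)\ge b/4.$$

If $\lambda>\rho x+b/2$, consider the event $\{M\le x,\ \xi_0\le b/4\}$. Its probability is at least $1/4-16\rho^2\ge1/8$. On this event there are two cases. If $\mu>x$, then $\hat u=0$, so $\hat t=0$ and $D=-b$. If $\mu\le x$, then $D\le-b/4$.

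Thus $\mathbb ED^2\ge b^2/128$ for every $\lambda$, which proves part 1.

**Step III: The second problem.** Write $S=\sum_iu_i$. Let $\theta^*=0$, $g_1=\rho t+S$, and
$$g_0=\frac{S^2}{2\rho^2}+xS-Hg_1\quad\text{if }u\ge0,$$
with $g_0=\infty$ otherwise. For $\lambda=H+d$, the solution of (2) satisfies
$$\hat t=\xi_0-\rho d,\qquad\hat u_i=(\xi_i-x-d-\hat S/\rho^2)_+.$$
Put $e=(M-x-d)_+$. If $\hat S>0$, then some $\hat u_i$ is positive, so $\hat S/\rho^2\le e$. Also, $\hat S\ge\max_i\hat u_i\ge e-\hat S/\rho^2$. Hence
$$\rho^2e/2\le\hat S\le\rho^2e.\tag{12}$$
Taking $d=0$ gives $nR_{\rm pen}\le\sigma^2+\rho^4H^2\le2U^2$.

Now fix any $V$. The constrained estimator satisfies the same formulas with a random $d\ge-H$. In addition, $\rho\hat t+\hat S\le V$, with equality when $d>-H$.

Suppose that $\|\hat t\|_{L^2}\le b/100$. Then $\|d\|_{L^2}\le(\sigma+b/100)/\rho\le0.02H$. The event
$$\{M\le x,\ |\hat t|\le0.04b,\ |d|\le0.08H\}$$
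has probability at least $1/4-2/16>0$. On it the constraint is active, so (12) gives $V\le0.12U$.

Since $V$ is non-random, the inequality $\rho^2e/2\le0.12U+\rho|\hat t|$ then holds for every outcome. This yields $\|e\|_{L^2}\le0.26H$. Consequently,
$$H=\|(M-x)_+\|_{L^2}\le\|e\|_{L^2}+\|d\|_{L^2}\le0.28H,$$
which is impossible. Hence $nR_{\rm con}\ge10^{-4}b^2\ge cUh_n$. ∎

### B.4. Proof of Corollary 2.5

If (6) holds, then for every level $x$ appearing in it,
$$\mathbb E(\pm\varepsilon-x)_+^2=2\int_x^\infty\mathbb E(\pm\varepsilon-y)_+\,dy\le2h^2\,\mathbb P(\pm\varepsilon>x).$$
So $\sup_nh_n<\infty$. The converse follows from the Cauchy–Schwarz inequality.

If $h_n$ is bounded, then Proposition 2.3 and Corollary 2.2 give (b), (c) and (d). If it is unbounded, Theorem 2.4 with $U=\sigma$ contradicts each of them. ∎

### B.5. Proof of Theorem 2.6(b) and (c)

**Lemma B.3.** *Let $\varphi$ be bounded and smooth with bounded derivatives. Put $v^2=\operatorname{Var}\varphi(\varepsilon)$, $s^2=\mathbb E\varphi'(\varepsilon)^2$ and $B=\sup|\varphi''|$, and assume that $v>0$. Then, for all large $n$,*
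$$d_n\ge c\min\left(v^2/s^2,\ v\sqrt n/B\right).$$

*Proof.* Put $k=n-1$, $a^2=ks^2+Bv\sqrt k$, $\eta=1/(4B)$ and
$$G(y)=ay_0+\sum_{i=1}^k\varphi(y_i).$$
Take $\theta^*=0$, and choose $z_0$ with $\mathbb P(G(Y)<z_0)\le0.1$. Let $\beta=(\theta,z)\in\mathbb R^{n+1}$, $X\beta=\theta$ and $g_1=z$. Let
$$g_0=\tfrac12\|\theta\|^2+\eta|G(2\theta)-z|-\eta z\quad\text{if }z\ge z_0,$$
with $g_0=\infty$ otherwise.

On its domain, $g_0$ is the maximum of two functions whose Hessians in $\theta$ are $I\pm4\eta\nabla^2G\succeq0$. It is therefore convex. It is nonincreasing in $z$, and constant once $z\ge G(2\theta)$. Since $G$ is Lipschitz, all the minima in (1) and (2) are attained.

Put $w=2\theta$. For $\lambda=\eta$, the penalized criterion equals $\frac14\|w-Y\|^2+\eta|G(w)-z|$ up to a constant. So $\hat\theta_\lambda=Y/2$ whenever $G(Y)\ge z_0$. In the constrained problem we may take $z=V$. Hence $\hat w=2\hat\theta_V$ minimizes
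$$\tfrac14\|w-Y\|^2+\eta|G(w)-V|.$$

Fix $V$. For large $k$, uniformly in $V$, the following three events hold together with probability at least $0.7$:
$$G(Y)\ge z_0,\qquad|G(Y)-V|\ge v\sqrt k/10,\qquad\|\nabla G(Y)\|\le4a.$$
For the second, use the central limit theorem conditionally on $Y_0$. For the third, use Markov's inequality.

On this intersection, put $\delta=\|\hat w-Y\|=2\|\hat\theta_V-\hat\theta_\lambda\|$. If $G(\hat w)\ne V$, stationarity in $w_0$ gives $\delta\ge2\eta a$, so $\delta^2\ge v\sqrt k/(4B)$. If $G(\hat w)=V$, Taylor's theorem gives
$$v\sqrt k/10\le4a\delta+B\delta^2/2.$$
In either case, $\delta^2\ge c\min(v^2k/a^2,\ v\sqrt k/B)$. The lemma follows from the definition of $a$. ∎

A Poincaré inequality tensorizes, so it implies that $\bar\kappa$ is bounded in $n$. Part (a) then bounds $d_n$. If no Poincaré inequality holds, $v^2/s^2$ can be made arbitrarily large, and Lemma B.3 shows that $d_n$ is unbounded. This proves (b).

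For (c), take $\varphi$ to be a smooth step located inside a gap of the support. Then $v>0$ and $s=0$. ∎

### B.6. Proof of Corollary 2.8

Let $V^*=n^{r-1}\|D^{(r)}\theta^*\|_1>0$. Let $K$ be the intersection of the unit ball with the tangent cone of the constraint set at $\theta^*$. The projection inequality gives
$$\|\hat\theta_{V^*}-\theta^*\|\le\sup_{\alpha\in K}\langle\xi,\alpha\rangle.$$
The proof of [9, Theorem 2.2] shows that, under the minimum length condition, the Gaussian width of $K$ satisfies
$$w(K)^2\le C_r(c_0)(k+1)\log\frac{en}{k+1}.$$
By Talagrand's comparison inequality [17; 18, Section 8.6], the supremum above has second moment at most $C\sigma^2(w(K)^2+1)$.

Finally, Proposition 2.3 and (7) with $q=\max(2,\log n)$ give
$$\kappa^2\le C\sigma^2\log(en)\le C\sigma^2(k+1)\log\frac{en}{k+1}.$$
Theorem 2.1 with $V=V^*$ completes the proof. ∎

## Appendix C. Proofs of Key Technical Results

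### C.1. Two deviation bounds

**Lemma C.1.** *Let $f$ be convex and differentiable, with $\|\nabla f(Y)\|_{L^2}\le\ell$. If $M$ is a median of $f(Y)$, then $\mathbb E|f(Y)-M|\le7\kappa\ell$.*

*Proof.* Let $d(y)=\operatorname{dist}(y,\{f\le M\})$. This function is convex and 1-Lipschitz, and $d(Y)$ vanishes with probability at least $1/2$. Thus $(\mathbb Ed(Y))^2\le\mathbb Ed(Y)^2/2$, which gives $\mathbb Ed(Y)^2\le2\kappa^2$. By convexity, $f-M\le\|\nabla f\|\,d$. Hence
$$\mathbb E(f(Y)-M)_+\le\sqrt2\kappa\ell.$$

The set $A=\{f\ge M,\ \|\nabla f\|\le2\ell\}$ has probability at least $1/4$. Let $\underline f$ be the supremum of the tangent planes of $f$ at points of $A$. It is convex and $2\ell$-Lipschitz, lies below $f$, and is at least $M$ on $A$.

The standard deviation of $\underline f(Y)$ is at most $2\kappa\ell$. Chebyshev's inequality therefore gives $M-\mathbb E\underline f(Y)\le4\kappa\ell$. It follows that
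$$\mathbb E(M-f(Y))_+\le4\kappa\ell+\tfrac12\mathbb E|\underline f(Y)-\mathbb E\underline f(Y)|\le5\kappa\ell.\qquad∎$$

**Lemma C.2.** *In Lemma C.1, suppose in addition that $f$ is regular, that $\ell>0$, and that $Y$ is as in Theorem A.2. Then, for every $u\ge0$,*
$$\mathbb P\big(|f(Y)-M|>4\ell b\sqrt u+2b^2u\big)\le8e^{-u}.$$

*Proof.* Let $A'=\{f\le M,\ \|\nabla f\|\le2\ell\}$, which has probability at least $1/4$. Fix $y$, and put $a=\|\nabla f(y)\|$. By (8), every $z\in A'$ satisfies
$$\langle\nabla f(y),y-z\rangle\ge f(y)-M+\tfrac12(a-2\ell)_+^2.$$
This inequality is linear in $z$, so it extends to $\operatorname{conv}A'$. With $d=\operatorname{dist}(y,\operatorname{conv}A')$, we obtain
$$f(y)-M\le ad-\tfrac12(a-2\ell)_+^2\le2\ell d+d^2/2.$$
Theorem A.2 now bounds the upper tail by $4e^{-u}$.

For the lower tail, consider the convex set $\{f\le M-4\ell b\sqrt u\}$. Every point of the set $A$ from Lemma C.1 is at distance at least $2b\sqrt u$ from it. By Theorem A.2, its probability is at most $4e^{-u}$. ∎

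### C.2. Proof of Proposition B.1

**Step I: Reductions.** For a regular function $\varphi\ge f$, define
$$\varphi^\sharp=\varphi-\langle a,\cdot\rangle\qquad\text{or}\qquad\varphi^\sharp=\tfrac12\|\cdot\|^2-\varphi-\langle a,\cdot\rangle,$$
according to the choice of $W$. The vector $a$ is fixed so that $\mathbb E\|\nabla f^\sharp(Y)\|^2=W$. Then $\varphi^\sharp$ is regular, and the map $\varphi\mapsto\varphi^\sharp$ preserves differences up to one common sign. By Lemma A.1,
$$\|\nabla\varphi^\sharp(Y)\|_{L^2}\le\sqrt W+\sqrt{2\,\mathbb E(\varphi-f)(Y)}.\tag{13}$$

Fix $\epsilon>0$. By monotone convergence, there is a compact convex $T_0\subset T$ such that $f_0:=\min_{t\in T_0}F(t,\cdot)$ satisfies $\mathbb E(f_0-f)(Y)\le\epsilon$. Since $F$ is continuous, minimizers over compact sets can be chosen measurably.

**Step II: Fixing one coordinate at a time.** For $j=1,\dots,m$, let $t(y)$ minimize $F(\cdot,y)$ over $T_{j-1}$, and let $s_j$ be a median of $t_j(Y)$. Put
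$$T_j=T_{j-1}\cap\{t_j=s_j\},\qquad T_j^\pm=T_{j-1}\cap\{\pm(t_j-s_j)\ge0\}.$$
These sets are nonempty by convexity. Let $f_j$ and $f_j^\pm$ be the minima of $F$ over them. These functions are regular, and
$$\min(f_j^+,f_j^-)=f_{j-1},\qquad\max(f_j^+,f_j^-)=f_j.\tag{14}$$
For the second identity, note that the segment joining the minimizers over $T_j^+$ and $T_j^-$ meets $T_j$, and that $F$ is convex along this segment.

When $t_j(y)\ge s_j$ we have $f_j^+(y)\le f_j^-(y)$, and when $t_j(y)\le s_j$ the reverse inequality holds. So zero is a median of $(f_j^+-f_j^-)(Y)$.

The final set $T_m$ is the single point $s=(s_1,\dots,s_m)$. Hence
$$\Gamma^*\le\Gamma:=\mathbb E(f_m-f)(Y)\le\epsilon+\sum_{j=1}^m\mathbb E|f_j^+-f_j^-|(Y).\tag{15}$$

**Step III: Part 1.** Since $f\le f_j^\pm\le f_m$, inequality (13) bounds the $L^2$ norms of the gradients of $(f_j^\pm)^\sharp$ by $\ell=\sqrt W+\sqrt{2\Gamma}$.

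A median minimizes the mean absolute deviation. So $\mathbb E|f_j^+-f_j^-|(Y)$ is at most the sum of the mean absolute deviations of $(f_j^+)^\sharp(Y)$ and $(f_j^-)^\sharp(Y)$ from their medians. By Lemma C.1, this sum is at most $14\kappa\ell$. Thus
$$2\Gamma\le2\epsilon+28m\kappa\sqrt W+28m\kappa\sqrt{2\Gamma}.$$
The last term is at most $392m^2\kappa^2+\Gamma$. Rearranging and letting $\epsilon\to0$ proves part 1.

**Step IV: Part 2.** Put
$$\varphi_j=\sqrt{2(f_j^+-f_{j-1})}-\sqrt{2(f_j^--f_{j-1})}.$$
Both square roots are 1-Lipschitz by Lemma A.1. By (14), at least one of them vanishes at each point. Any segment on which $\varphi_j$ changes sign therefore contains a point where both vanish. It follows that $\varphi_j$ is 1-Lipschitz.

Zero is a median of $\varphi_j(Y)$, and a median lies within one standard deviation of the mean. Hence
$$2\,\mathbb E|f_j^+-f_j^-|(Y)=\mathbb E\varphi_j(Y)^2\le2\bar\kappa^2.$$
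Part 2 now follows from (15).

**Step V: Part 3.** Let $t(y)$ minimize $F(\cdot,y)$ over $T_0$. Let $\tilde t$ be $t(Y)$ plus an independent vector that is uniform on a small ball. By taking $\epsilon$ and then the radius small enough, we ensure that $\tilde t\in T$ and
$$\mathbb P\big(F(\tilde t,Y)-f(Y)>b^2\big)\le2^{-m-1}.$$

Apply Theorem A.3 to the law of $\tilde t$, obtaining a point $t_0$ and sets $K_1,\dots,K_{2^m}$. Put $q_i=\inf_{t\in K_i\cap T}F(t,\cdot)$. Each $q_i$ is regular, and
$$\mathbb P\big(0\le(q_i-f)(Y)\le b^2\big)\ge2^{-m-1}.\tag{16}$$
The convex hull property of $t_0$ shows that $t_0\in T$ and $F(t_0,\cdot)\le\max_iq_i$. Therefore
$$\Gamma^*\le\Gamma':=\mathbb E\max_i(q_i-f)(Y)<\infty.$$

By (13), Lemma C.2 applies to $f^\sharp$ and to every $q_i^\sharp$, with $\ell=\sqrt W+\sqrt{2\Gamma'}+b$. Let $M$ and $M_i$ be their medians. Take $u=m+5$, so that $16e^{-u}<2^{-m-1}$. The event in (16) then meets the event on which neither $f^\sharp$ nor $q_i^\sharp$ exceeds the deviation in Lemma C.2. Consequently,
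$$|M_i-M|\le C(\ell b\sqrt m+mb^2).$$
Lemma C.2 and a union bound over the $2^m$ indices also give
$$\mathbb E\max_i|q_i^\sharp(Y)-M_i|+\mathbb E|f^\sharp(Y)-M|\le C(\ell b\sqrt m+mb^2).$$
Since $q_i-f=|q_i^\sharp-f^\sharp|$, we conclude that
$$\Gamma'\le C\big(b\sqrt{mW}+b\sqrt{m\Gamma'}+mb^2\big).$$
Solving for $\Gamma'$ proves part 3. ∎
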